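\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ltwo}[1]{\lVert #1\rVert_{L^2}}
\newcommand{\apx}{\mathtt{approx}}

\newtheorem{theorem}{Theorem}
\newtheorem*{restated}{Theorem 1}
\newtheorem*{corollary}{Corollary}

\title{Approximate Backpropagation as a Single Linear Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Adelman, Levy, Hakimi and Silberstein: in a neural network with bounded weights, unbiased approximation of the backward-pass matrix products yields unbiased gradients with bounded second moments. We treat the whole memory of the backward pass as one vector, which obeys one linear recursion with an error term. The $L^2$ norm of this recursion gives the moment bound, and its expectation gives unbiasedness. The proof does not distinguish between weight, bias and activation gradients, and it needs neither a variance decomposition nor a bound on the exact gradient. It also covers mini-batches, residual connections and convolutions.
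\end{abstract}

\section{Introduction}

Randomized arithmetic is a common way to lower the cost of backpropagation. The matrix products can be sampled \citep{adelman,rsc}, quantized \citep{chen,chmiel} or sketched \citep{oktay,bakong}. To apply the usual theory of stochastic gradient descent (SGD) to such a method, one must show that the computed gradient has the right mean and a bounded second moment. \citet[Theorem~1]{adelman} established both facts for every unbiased scheme whose error is controlled by the norms of its operands. The scheme may be non-linear and may adapt to its input, which itself carries the errors of earlier products.

We prove their theorem by following the memory of the algorithm in place of the layers of the network. If $Z_j$ lists everything the backward pass has computed after $j$ multiplications, then
\[
Z_j=(I+U_j)Z_{j-1}+\xi_j ,
\]
where the linear map $U_j$ is fixed by the forward pass and $\xi_j$ is the error of the $j$th multiplication alone. The hypotheses say that $\xi_j$ has mean zero and is at most a constant times $Z_{j-1}$ in $L^2$ norm. Each half of the theorem then takes one line.

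The theorem is not new, and its original proof is already elementary. What this note adds is a way to dispense with most of the steps:
\begin{itemize}
\item All gradients are blocks of one vector, so there are no cases to treat.
\item We bound the size of this vector, and never its distance from the exact one. Accumulated errors and bounds on exact gradients therefore do not appear.
\item The triangle inequality suffices, so there are no cross terms to cancel.
\end{itemize}
The complete proof is in Appendix~\ref{app:proof}. It uses no result from the works cited below.

\section{Related work}

We first describe the existing arguments, and then the ideas on which ours is built.

\subsection{Analyses of approximate backpropagation}

\noindent{\bf Induction over layers \citep{adelman,chmiel,rsc}}
The original proof has two lemmas. The first is an induction for the mean, with separate calculations for weight, activation and bias gradients. The second bounds the activation gradients by another induction. It then splits the error of a weight gradient into three terms, one of which requires a bound on the exact gradient. The biases are left to a similar argument. Layer-by-layer proofs of unbiasedness also appear in \citep{chmiel,rsc}.

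\smallskip\noindent{\bf Variance decomposition \citep{chen,bakong}}
\citet{chen} prove unbiasedness for quantized gradients by induction, and separately decompose the variance by layer. \citet[Section~2.4]{bakong} treat general computational graphs, and split the variance at each node into a local and an inherited part. These identities are more informative than our bound. However, their right-hand sides involve the approximate gradients themselves, so a further estimate is needed to reach a uniform bound.

\smallskip\noindent{\bf Independent random matrices \citep{oktay}}
If independent random matrices of mean $I$ are inserted into a product of Jacobians, then unbiasedness is immediate. This argument does not cover schemes that adapt to the incoming gradient, such as column-row sampling with norm-proportional probabilities \citep{drineas}.

\subsection{Backpropagation as a linear computation}

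Writing reverse-mode differentiation as a sequence of linear maps on the vector of all adjoint variables is classical \citep{griewank}; see also \citep{boughammoura} for a recent linear-system formulation. \citet{adelman} themselves point to linearity as the reason for unbiasedness. The principle that unbiasedness and relative second-moment bounds survive composition is familiar from gradient compression \citep{horvath}. Our proof applies this principle to the full vector of adjoints.

\section{Approximate Backpropagation in Deep Networks}
\label{sec:main}

We use the network of \citep{adelman}. It has $L$ layers, and its forward pass is exact:
\[
a_0=x,\qquad h_l=W_l^\top a_{l-1}+b_l,\quad a_l=\sigma(h_l)\quad(1\le l<L),\qquad \hat y=W_L^\top a_{L-1}.
\]
Let $\ell$ be the loss and put $D_l=\operatorname{diag}(\sigma'(h_l))$. The backward pass starts from $\delta_L=\nabla_{\hat y}\ell$ and computes, for $l=L,\dots,1$,
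\begin{equation}
G_l=a_{l-1}\delta_l^\top,\qquad u_{l-1}=W_l\delta_l,\qquad \delta_{l-1}=D_{l-1}u_{l-1},
\label{eq:backward}
\end{equation}
omitting the last two products when $l=1$. It returns the gradient $g$, which consists of the weight gradients $G_1,\dots,G_L$ and the bias gradients $\delta_1,\dots,\delta_{L-1}$. Only one feature of \eqref{eq:backward} will matter: each of its $N=3L-2$ instructions multiplies a matrix known from the forward pass by an earlier backward value, possibly transposed.

In \emph{approximate backpropagation}, any chosen set of these products is evaluated by a randomized routine $\apx$, and later instructions use the approximate results. We denote the output by $\tilde g$. Unless stated otherwise, expectations refer to one training step, given the history and the current example.

We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\Ltwo{X}=(\E|X|^2)^{1/2}$. Where a $\beta$-Lipschitz function is not differentiable, its derivative means the value used by exact backpropagation, which as usual has norm at most $\beta$.

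\begin{theorem}[\citet{adelman}]
\label{thm:main}
Suppose that $\sigma$ and $\ell$ are $\beta$-Lipschitz and that $(x,W,b)$ stays in a fixed bounded set. Suppose also that, for some constant $C$ and some norm $\|\cdot\|$, every call to $\apx$ satisfies, given its operands,
\begin{align}
\E\big[\apx(A^\top B)-A^\top B\big]&=0, \label{eq:mean}\\
\E\big\|\apx(A^\top B)-A^\top B\big\|^2&\le C\|A\|^2\|B\|^2. \label{eq:var}
\end{align}
Then there is a constant $\Gamma$ such that, at every training step,
\[
\E\tilde g=g\qquad\text{and}\qquad \E|\tilde g|^2\le\Gamma^2 .
\]
\end{theorem}

The gradient noise is then bounded too, since $\E|\tilde g-g|^2=\E|\tilde g|^2-|g|^2$. No condition on the learning rate is needed at this stage. Any guarantee for SGD that asks only for unbiased gradients with bounded second moments now applies to $\tilde g$. Here is a standard instance, in which the expectation is over the whole run.

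\begin{corollary}
Assume the hypotheses of Theorem~\ref{thm:main} along the iteration $\theta_{t+1}=\theta_t-\alpha_t\tilde g_t$, with deterministic $\theta_0$ and $\alpha_t>0$. Let the objective $F\ge F_*$ have a $\Lambda$-Lipschitz gradient on a convex set containing the iterates, and let the exact gradient $g_t$ have mean $\nabla F(\theta_t)$ given the past. Then
\[
\min_{t<T}\E|\nabla F(\theta_t)|^2\le
\frac{F(\theta_0)-F_*+\frac12\Lambda\Gamma^2\sum_{t<T}\alpha_t^2}{\sum_{t<T}\alpha_t}.
\]
The right-hand side tends to zero if $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.
\end{corollary}

Our statement makes two conventions of \citep{adelman} explicit. First, \eqref{eq:mean} and \eqref{eq:var} hold given the operands, as they do when each call draws fresh samples. The original proof uses this when it conditions on the incoming gradient. Second, the inputs are bounded and the biases count as weights. The original proof needs this to bound the activations. Appendix~\ref{app:examples} shows that the theorem fails without these conventions. If $\sigma$ is bounded, then our proof, like the original, needs no bound on the biases.

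Our value of $\Gamma$ is cruder than the one a layer-by-layer calculation gives. Both are exponential in the depth, which cannot be avoided (Appendix~\ref{app:examples}).

\section{Mini-Batches, Residual Connections and Convolutions}

The proof applies to any fixed list of instructions in which each instruction adds a linear function of one memory block to another block. The linear maps must be determined by the forward pass and uniformly bounded, and the inexact instructions must be matrix products obeying \eqref{eq:mean} and \eqref{eq:var}.

With a mini-batch, the blocks become matrices, multiplication by $\sigma'$ is entrywise, and a bias gradient is a sum over the batch. With residual connections or shared weights, several instructions add to the same block. The backward pass of a convolution consists of matrix products and exact linear folding or unfolding operations. All of these have the required form, so only the constants change.

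\section{Conclusion}

Both halves of the theorem of \citet{adelman} can be read from one recursion for the memory of the backward pass. The argument relies on an exact forward pass, which makes the maps $U_j$ deterministic, and on unbiased products. Like the original theorem, it does not address approximate forward passes or biased rules such as top-$k$ selection.

\appendix
\section*{Appendices}

\section{Proofs}

\subsection{Proof for Section~\ref{sec:main} - The Main Theorem}
\label{app:proof}

\begin{restated}
If $\sigma$ and $\ell$ are $\beta$-Lipschitz, $(x,W,b)$ stays in a fixed bounded set, and every call to $\apx$ satisfies \eqref{eq:mean} and \eqref{eq:var}, then $\E\tilde g=g$ and $\E|\tilde g|^2\le\Gamma^2$, with $\Gamma$ independent of the training step.
\end{restated}

\begin{proof}
Norms in finite dimension are equivalent, so after changing $C$ we may take $\|\cdot\|=|\cdot|$. The matrices $a_l$, $W_l$, $D_l$ have norm at most some $M$ independent of the step: the first two are continuous functions of $(x,W,b)$, and the entries of $D_l$ lie in $[-\beta,\beta]$.

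Stack all the variables $\delta_l,u_l,G_l$ into one vector, with zeros in the blocks not yet computed. Let $Z_j$ be this vector after $j$ instructions of the approximate pass. Then $Z_0$ is deterministic, $|Z_0|=|\delta_L|\le\beta$, and
\begin{equation}
Z_j=(I+U_j)Z_{j-1}+\xi_j\qquad(1\le j\le N).
\label{eq:recursion}
\end{equation}
Here $U_j$ reads the operand of instruction $j$, forms the exact product, and places it in the destination block with zeros elsewhere. It is a deterministic linear map with $|U_jz|\le M|z|$. The vector $\xi_j$ holds the error of that one product, and is zero if the product is exact.

\emph{Take $L^2$ norms in \eqref{eq:recursion}.} One factor of the product has norm at most $M$, and the other has norm at most $|Z_{j-1}|$. Averaging \eqref{eq:var} therefore gives $\Ltwo{\xi_j}\le\sqrt C M\Ltwo{Z_{j-1}}$. By the triangle inequality,
\[
\Ltwo{Z_j}\le K\Ltwo{Z_{j-1}}\le\dots\le\beta K^j,\qquad K=1+M+\sqrt C M .
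\]

\emph{Take expectations in \eqref{eq:recursion}.} All terms are now known to be integrable, and averaging \eqref{eq:mean} gives $\E\xi_j=0$. Hence
\[
\E Z_j=(I+U_j)\,\E Z_{j-1},\qquad \E Z_0=Z_0 .
\]
This is the recursion of the exact backward pass, so $\E Z_N$ is the final memory of that pass.

Since $\tilde g$ is a subvector of $Z_N$, both claims follow, with $\Gamma=\beta K^N$.
\end{proof}

\subsection{Proof for Section~\ref{sec:main} - The Corollary}

This is the usual descent calculation, as in \citep{ghadimi}.

\begin{proof}
The Lipschitz condition on $\nabla F$ gives
\[
F(\theta_{t+1})\le F(\theta_t)-\alpha_t\langle\nabla F(\theta_t),\tilde g_t\rangle+\tfrac12\Lambda\alpha_t^2|\tilde g_t|^2 .
\]
Average Theorem~\ref{thm:main} over the current example. Given the past, $\tilde g_t$ then has mean $\nabla F(\theta_t)$ and second moment at most $\Gamma^2$. Thus
\[
\alpha_t\,\E|\nabla F(\theta_t)|^2\le \E F(\theta_t)-\E F(\theta_{t+1})+\tfrac12\Lambda\Gamma^2\alpha_t^2 .
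\]
Sum over $t<T$, use $F\ge F_*$, and divide by $\sum_{t<T}\alpha_t$.
\end{proof}

\section{The Hypotheses - Examples}
\label{app:examples}

These examples are not used in the proof. All layers have width one, and $\ell(\hat y)=\hat y$. The routine $\apx$ multiplies the exact product by $1+\varepsilon$, where $\varepsilon=\pm\sqrt C$ with equal probabilities and $C>0$. Unless stated otherwise, $\sigma$ is the identity, $x=W_l=1$, $b_l=0$, and the first two products in \eqref{eq:backward} are approximated.

\paragraph{Depth} With independent signs, $\tilde G_1$ is a product of $L$ independent factors $1+\varepsilon$, so $\E\tilde G_1^2=(1+C)^L$. Exponential growth of the variance was already observed in \citep{oktay}.

\paragraph{Conditioning on the operands} If $L=2$ and the same sign is reused in every call, then $\E\tilde G_1=\E(1+\varepsilon)^2=1+C$, whereas $G_1=1$.

\paragraph{Inputs and biases} For $L=2$ the exact gradient is $G_2=W_1x+b_1$. No uniform bound is possible if $x$ or $b_1$ is unrestricted.

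\paragraph{Unbounded weights} A supplementary corollary in \citep{adelman} drops the bound on the weights when $\sigma$ is bounded and only the weight gradients are approximated. For each fixed value of the weights, this case is covered by Theorem~\ref{thm:main}. A bound uniform in the weights is false: with $L=2$, $\sigma=\tanh$ and $W_1=0$, we get $\tilde G_1=(1+\varepsilon)W_2$, whose variance is $CW_2^2$.

\end{document}
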